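# A HALPERN SCHEME WITH SPARSELY ACTIVATED OPERATORS FOR PSEUDO-MONOTONE EQUILIBRIUM AND COMMON FIXED POINT PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Godwin and Alakoya proved strong convergence of an inertial Halpern subgradient extragradient method for a pseudo-monotone equilibrium problem of Lipschitz type and finitely many demiclosed Bregman quasi-nonexpansive mappings. They use every operator at every iteration, with weights bounded away from zero. We replace this requirement by an explicit condition comparing the weights with the anchoring parameters $\gamma_n$. It allows countably many mappings, vanishing weights, and unbounded gaps between uses of a mapping or of the bifunction. For nonincreasing $\gamma_n$, the gaps may be $o(\gamma_n^{-1/p})$ in $p$-uniformly convex and uniformly smooth spaces, and $o(\gamma_n^{-1/2})$ in Hilbert spaces and in $L^s$, $1<s<\infty$. In $L^s[0,1]$, $s\ne2$, the condition is also necessary for convergence under all perturbations of size $o(\gamma_n)$, provided that the bifunction is always used and that the identity and one mapping have weights bounded away from zero. For $\gamma_n=(n+1)^{-a}$, $0<a\le 1$, the exponent $1/2$ is optimal in these spaces and in $\ell^2$, even without perturbations.

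**Keywords.** Bregman distance; Halpern iteration; Pseudo-monotone equilibrium; Quasi-cyclic control.

**2020 Mathematics Subject Classification.** 47J25, 65K15.

## 1. INTRODUCTION

Given a closed convex subset $C$ of a real Banach space $E$ and a bifunction $f$, the equilibrium problem asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall\,y\in C.$$
We write $EP(f)$ for its solution set, and we seek a solution that is also fixed by given mappings $D_j$.

Quoc, Muu and Nguyen [15] treated pseudo-monotone equilibrium problems by an extragradient method. Hieu [8] added a Halpern step and the half-space device of [3]. Bregman distances were used in [7], and self-adaptive step sizes in [20]. Mewomo, Godwin and Alakoya [12] combined these ideas in $p$-uniformly convex and uniformly smooth spaces. After an inertial extragradient step with output $v_n$, they put
$$Jx_{n+1}=\gamma_nJu+(1-\gamma_n)\Big(\eta_{n,0}Jv_n+\sum_{j=1}^m\eta_{n,j}JD_jv_n\Big).$$
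Their main result [12, Theorem 4.1] gives strong convergence when
$$\liminf_{n\to\infty}\eta_{n,0}\eta_{n,j}>0,\qquad j=1,\dots,m.\tag{1.1}$$
Thus each iteration solves two convex programs and evaluates all the mappings.

Anchored methods that visit the operators in turn are well known; see [1, 2, 4, 9], and [6] for outer approximations. Their standard controls return to each operator within a bounded number of steps. Shrinking projection methods such as [18] need only that each operator recur, but they accumulate constraints without bound. Slowly growing gaps were introduced for unanchored methods by Tseng and Bertsekas [17]; see also [16]. We know of no characterization of the weights for which the anchored method converges.

We prove the following.

1. The conclusion of [12, Theorem 4.1] holds under a much weaker condition than (1.1), which we call adequacy. The family may be countable, and the extragradient step may be skipped at most iterations (Theorem 4.1).
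2. In $L^s[0,1]$, $s\neq2$, adequacy is necessary and sufficient for convergence under $o(\gamma_n)$ perturbations, if the extragradient step is never skipped and (1.1) holds for one index (Theorem 5.1). For $\gamma_n=(n+1)^{-a}$, gaps $c\gamma_n^{-1/2}$ can destroy convergence for every $c>0$, with two mappings and no perturbation.
3. For the same $\gamma_n$, no gap bound $L_n$ with $L_n\sqrt{\gamma_n}\to\infty$ guarantees even weak convergence for finite families in $\ell^2$ (Theorem 5.2).

Bounding the displacement over a long cycle by Hölder's inequality is the idea of [16, 17], and our condition is analogous to Molchanov's compactness criterion [13]. Theorem 5.1 exploits the failure of weak continuity of the duality mapping of $L^s$, shown by Opial [14]. In Theorem 5.2, the escape along a chain of arcs and the reuse of operators on orthogonal stages follow [10, 11].

Section 2 collects the tools and Section 3 states the method. Section 4 proves convergence and treats variational inequalities. Section 5 contains the examples that establish sharpness, and Section 6 concludes.

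## 2. PRELIMINARIES

Let $E$ be uniformly convex and uniformly smooth, $p>1$ and $1/p+1/q=1$. The gradient $J$ of $\|\cdot\|^p/p$ is a bijection from $E$ onto $E^*$, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets [5]. The Bregman distance is
$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|Jy\|^q .$$
It is convex in $Jy$. If $\Delta(x,y)$ and one argument stay bounded, so does the other argument. For fixed $x$ there is $M$ with $\|y-x\|\le M(1+\Delta(x,y))$ for all $y$. The three-point identity
$$\Delta(x,z)=\Delta(x,y)+\Delta(y,z)+\langle Jy-Jz,x-y\rangle\tag{2.1}$$
gives
$$\Delta(x,y)\le\Delta(x,z)+\langle Jy-Jz,y-x\rangle.\tag{2.2}$$
If $Jz=\sum_i\alpha_iJy_i$ is a convex combination and $\{y_i\}$ is bounded, it also gives
$$\Delta(x,z)=\sum_i\alpha_i\Delta(x,y_i)-\sum_i\alpha_i\Delta(z,y_i).\tag{2.3}$$
The Bregman projection $\Pi_Kx$ minimizes $\Delta(\cdot,x)$ over a nonempty closed convex set $K$. For $y\in K$,
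$$\langle Jx-J\Pi_Kx,\,y-\Pi_Kx\rangle\le0,\qquad \Delta(y,\Pi_Kx)\le\Delta(y,x).\tag{2.4}$$

**Definition 2.1.** Fix one of the metrics $d(x,y)=\|x-y\|$ or $d(x,y)=\|Jx-Jy\|$. We say that $\Delta$ *has exponent* $r\ge2$ if on every bounded set $\Delta\ge c\,d^{\,r}$ for some $c>0$.

**Lemma 2.1.** *If $E$ is $p$-uniformly convex, then $\Delta$ has exponent $p$. It has exponent $2$ if $E$ is a Hilbert space and $p=2$, or if $E=L^s$, $1<s<\infty$, and $p=\max\{2,s\}$.*

*Proof.* In a $p$-uniformly convex space, $\Delta(x,y)\ge c\|x-y\|^p$ by [19]. This covers every case except $L^s$ with $s>2$. There $Jx=|x|^{s-2}x$ is Lipschitz on bounded sets. For bounded $x,y$ and $\|h\|\le1$, (2.1) gives
$$0\le\Delta(x+h,y)\le\Delta(x,y)+\langle Jx-Jy,h\rangle+M\|h\|^2 .$$
Taking $M$ large and minimizing in $h$, we get $\Delta(x,y)\ge\|Jx-Jy\|^2/(4M)$. □

A mapping $D:E\to E$ is *Bregman quasi-nonexpansive* if its fixed point set $F(D)$ is nonempty and $\Delta(z,Dx)\le\Delta(z,x)$ for $z\in F(D)$ and $x\in E$. We call $D$ *demiclosed* if $y_k\rightharpoonup y$ and $y_k-Dy_k\to0$ imply $y\in F(D)$.

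**Assumption 2.1.** The bifunction $f:E\times E\to\mathbb R$ satisfies:

- (A1) For $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A2) There are $c_1,c_2>0$ with $f(x,z)-f(x,y)-f(y,z)\le c_1\Delta(y,x)+c_2\Delta(z,y)$ for $x,z\in E$ and $y\in C$.
- (A3) Each $f(x,\cdot)$ is convex and lower semicontinuous, hence continuous.
- (A4) If $C\ni y_k\rightharpoonup y$ and $\liminf_k f(y_k,z)\ge0$ for all $z\in C$, then $y\in EP(f)$.

The joint weak continuity assumed in [12] implies (A4).

**Lemma 2.2.** *Under Assumption 2.1, $EP(f)$ is closed and convex. So is $F(D)$ for every Bregman quasi-nonexpansive $D$.*

*Proof.* The set $F(D)$ equals $\bigcap_x\{z:\Delta(z,Dx)\le\Delta(z,x)\}$, and each inequality is affine in $z$.

By (A1), $EP(f)$ lies in the closed convex set $\{x\in C:f(y,x)\le0\ \forall y\in C\}$. Conversely, let $x$ belong to this set, let $y\in C$, and put $x_t=x+t(y-x)$. Then $0=f(x_t,x_t)\le tf(x_t,y)$. Applying (A2) to $(x_t,x,y)$ and letting $t\downarrow0$ gives $0\le f(x,y)+c_2\Delta(y,x)$. Replacing $y$ by $x_t$ gives $0\le tf(x,y)+o(t)$. Hence $x\in EP(f)$. □

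## 3. THE ALGORITHM

**Assumption 3.1.**

1. $E$ is uniformly convex and uniformly smooth, and $\Delta$ has exponent $r$.
2. $C$ is nonempty, closed and convex, and $f$ satisfies Assumption 2.1.
3. The mappings $D_j:E\to E$, $j\in\mathcal J$, are Bregman quasi-nonexpansive and demiclosed, where $\mathcal J=\{1,\dots,m\}$ or $\mathcal J=\mathbb N$.
4. $\Omega:=EP(f)\cap\bigcap_jF(D_j)\neq\emptyset$.

Let $\gamma_n\in(0,1)$ with $\sum\gamma_n=\infty$. For a sequence $\beta$ and a finite set $W\subset\mathbb N$, write $\beta(W)=\sum_{n\in W}\beta_n$. Split $\mathbb N$ into consecutive blocks $B_1,B_2,\dots$, each as short as possible subject to $\gamma(B_i)\ge1$. Then $\gamma(B_i)<2$. A set $S$ is *negligible* if $\gamma(S\cap B_i)\to0$.

**Definition 3.1.** For $\{\beta_n\}\subset[0,1]$ and $\varepsilon\in(0,1)$, let $S_\varepsilon(\beta)$ be the set of indices that lie in no finite interval $W\subset\mathbb N$ with
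$$\gamma(W)\,|W|^{r-1}\le\varepsilon\qquad\text{and}\qquad\gamma(W)\le\varepsilon\,\beta(W).\tag{3.1}$$
The sequence $\beta$ is *$r$-adequate* if every $S_\varepsilon(\beta)$ is negligible. It is *persistently inadequate* if $\liminf_i\gamma(S_\varepsilon(\beta)\cap B_i)>0$ for some $\varepsilon$.

The parameters satisfy:

- (C1) $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.
- (C2) $e_n\in E^*$ and $\|e_n\|/\gamma_n\to0$.
- (C3) $\chi_n\in\{0,1\}$, $\eta_{n,j}\ge0$, $\eta_{n,0}+\sum_{j\in\mathcal J}\eta_{n,j}=1$ and $\inf_n\eta_{n,0}>0$.
- (C4) The sequences $\beta^{(0)}=\{\chi_n\}$ and $\beta^{(j)}=\{\eta_{n,j}\}$, $j\in\mathcal J$, are $r$-adequate.

**Algorithm 3.1.** Choose $x_1,u\in E$, $\rho_1>0$ and $\mu\in(0,1)$.

**Step 1.** Put $w_n=J^{-1}(Jx_n+e_n)$. If $\chi_n=0$, put $u_n=v_n=w_n$ and $\rho_{n+1}=\rho_n$, and go to Step 4.

**Step 2.** Compute $u_n=\arg\min_{y\in C}\{\rho_nf(w_n,y)+\Delta(y,w_n)\}$.

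**Step 3.** Take $\varphi_n\in\partial_2f(w_n,u_n)$ with $Jw_n-\rho_n\varphi_n-Ju_n\in N_C(u_n)$, and compute
$$T_n=\{y:\langle Jw_n-\rho_n\varphi_n-Ju_n,y-u_n\rangle\le0\},\qquad v_n=\arg\min_{y\in T_n}\{\rho_nf(u_n,y)+\Delta(y,w_n)\}.$$
With $\pi_n=f(w_n,v_n)-f(w_n,u_n)-f(u_n,v_n)$, put
$$\rho_{n+1}=\begin{cases}\min\{\rho_n,\ \mu(\Delta(u_n,w_n)+\Delta(v_n,u_n))/\pi_n\},&\pi_n>0,\\ \rho_n,&\text{otherwise.}\end{cases}$$

**Step 4.** Compute $z_n=J^{-1}\big(\eta_{n,0}Jv_n+\sum_{j\in\mathcal J}\eta_{n,j}JD_jv_n\big)$.

**Step 5.** Put $x_{n+1}=J^{-1}(\gamma_nJu+(1-\gamma_n)Jz_n)$.

The minimizers exist by coercivity, and $\varphi_n$ exists by the optimality condition in Step 2. The series in Step 4 converges because $\Omega\ne\emptyset$ makes $\{D_jv_n\}_j$ bounded.

**Remark 3.1.** The method of [12] has $\chi_n\equiv1$ and the inertial term $e_n=\theta_n(Jx_{n-1}-Jx_n)$. We read its hypotheses as its proof uses them. Thus $f$ is defined outside $C$, (A2) has the order of arguments in [12, Lemma 4.1], and (C2) is [12, (3.5)]. That estimate follows from the rule for $\theta_n$ in [12] when $J$ is Lipschitz on bounded sets. In general, it is secured by putting $\|Jx_n-Jx_{n-1}\|$ in that rule.

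**Remark 3.2.** (i) If $\gamma_n/\beta_n\to0$, then $\beta$ is adequate: take $W=\{n\}$. In particular, the weights in (1.1) are adequate.

(ii) Let $\gamma_n$ be nonincreasing and $\beta_{n_k}\ge c>0$, where $n_1<n_2<\cdots$. If
$$n_{k+1}-n_k=o(\gamma_{n_k}^{-1/r}),$$
then $\beta$ is adequate: take $W=[n_k,n_{k+1})$. For example, when $r=2$ and $\gamma_n=1/(n+1)$, it suffices to perform Steps 2 and 3 at the times $\lceil k^2/\log(k+1)\rceil$. These number $O(\sqrt{n\log n})$ among the first $n$ iterations.

(iii) Let $\gamma_n=(n+1)^{-a}$, $0<a\le1$. If $\beta$ vanishes off $\{n_k\}$ and $n_{k+1}-n_k\ge cn_k^{a/r}$, then $\beta$ is persistently inadequate. Indeed, suppose that $n$ is large and at distance at least $(c/8)n^{a/r}$ from $\{n_k\}$. Every interval $W\ni n$ with $\beta(W)>0$ then has $\gamma(W)|W|^{r-1}\ge(c/8)^r/4$. Such $n$ carry at least half the $\gamma$-mass of every late block.

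## 4. CONVERGENCE ANALYSIS

In this section Assumption 3.1 and (C1)–(C4) hold. We put $x^*=\Pi_\Omega u$, which exists by Lemma 2.2. The letter $M$ denotes constants independent of $n$. The first lemma is the usual extragradient estimate; compare [7, 12, 20].

**Lemma 4.1.** *We have $\lim\rho_n>0$ and $\mu_n:=\mu\rho_n/\rho_{n+1}\to\mu$. If $\chi_n=1$ and $y\in C$, then*
$$\Delta(y,v_n)\le\Delta(y,w_n)-(1-\mu_n)\big(\Delta(u_n,w_n)+\Delta(v_n,u_n)\big)+\rho_nf(u_n,y).\tag{4.1}$$

*Proof.* The sequence $\rho_n$ is nonincreasing, and (A2) bounds it below by $\min\{\rho_1,\mu/\max\{c_1,c_2\}\}$. Since $C\subset T_n$, the optimality of $v_n$ gives
$$\rho_n\big(f(u_n,y)-f(u_n,v_n)\big)\ge\langle Jw_n-Jv_n,y-v_n\rangle.$$
Since $v_n\in T_n$ and $\varphi_n$ is a subgradient,
$$\rho_n\big(f(w_n,v_n)-f(w_n,u_n)\big)\ge\langle Jw_n-Ju_n,v_n-u_n\rangle.$$
Add these inequalities, apply (2.1) twice, and use $\rho_n\pi_n\le\mu_n(\Delta(u_n,w_n)+\Delta(v_n,u_n))$. □

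Put $V_n=\Delta(x^*,x_n)$, $\psi_n=\langle Ju-Jx^*,x_{n+1}-x^*\rangle$, and
$$\omega_n=\Delta(u_n,w_n)+\Delta(v_n,u_n)+\eta_{n,0}\Delta(z_n,v_n)+\sum_j\eta_{n,j}\Delta(z_n,D_jv_n),\qquad h_n=\omega_n+\gamma_n.$$

**Lemma 4.2.** *The points $x_n,w_n,u_n,v_n,z_n,D_jv_n$ form a bounded set. Moreover, $\sup_ih(B_i)<\infty$ and*
$$V_{n+1}\le(1-\gamma_n)V_n+\gamma_n\psi_n+o(\gamma_n).\tag{4.2}$$

*Proof.* If $\chi_n=1$, then $f(u_n,x^*)\le0$ by (A1). With $c=(1-\mu)/2$, (4.1) and (2.3) therefore give, for large $n$,
$$\Delta(x^*,D_jv_n)\le\Delta(x^*,v_n)\le\Delta(x^*,w_n),\qquad\Delta(x^*,z_n)\le\Delta(x^*,w_n)-c\,\omega_n.\tag{4.3}$$
These inequalities also hold when $\chi_n=0$. By (2.2),
$$\Delta(x^*,w_n)\le V_n+\|e_n\|\,\|w_n-x^*\|.\tag{4.4}$$
Hence $(1-\gamma_n/2)(1+\Delta(x^*,w_n))\le1+V_n$ for large $n$. By convexity and $1-\gamma_n\le(1-\gamma_n/2)^2$,
$$1+V_{n+1}\le\gamma_n(1+\Delta(x^*,u))+(1-\gamma_n/2)(1+V_n).$$
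So $V_n$ is bounded. By (4.3) and (4.4), so are $\omega_n$ and all the listed points.

Now apply (2.2) with $x=x^*$, $y=x_{n+1}$ and $Jz=\gamma_nJx^*+(1-\gamma_n)Jz_n$. Together with (4.3) and (4.4), this gives
$$V_{n+1}\le(1-\gamma_n)(V_n-c\,\omega_n)+\gamma_n\psi_n+o(\gamma_n).$$
This proves (4.2). Summing over $B_i$ bounds $\omega(B_i)$ uniformly in $i$. □

Define the residuals
$$\varrho_{k,0}=d(u_k,w_k)+d(v_k,u_k),\qquad\varrho_{k,j}=\varrho_{k,0}+d(D_jv_k,v_k)\quad(j\in\mathcal J).$$
For $j\in\{0\}\cup\mathcal J$ and $\tau>0$, let $U(j,\tau)$ be the set of $n$ for which no index $k$ satisfies
$$\beta^{(j)}_k>0,\qquad d(x_{n+1},w_k)\le\tau,\qquad\varrho_{k,j}\le\tau.\tag{4.5}$$

**Lemma 4.3.** *Every $U(j,\tau)$ is negligible.*

*Proof.* Write $\beta=\beta^{(j)}$. Since $\Delta(x,y)\le\langle Jx-Jy,x-y\rangle$, both $\Delta(x_k,w_k)$ and $\Delta(z_k,x_{k+1})$ are at most $M\gamma_k$. Definition 2.1, the triangle inequality and $\inf\eta_{k,0}>0$ now give
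$$\big(d(x_k,w_k)+d(w_k,x_{k+1})\big)^r\le Mh_k,\qquad\beta_k\varrho_{k,j}^r\le Mh_k.\tag{4.6}$$

Fix $\varepsilon\in(0,1)$. Let $n\in(B_i\cap U(j,\tau))\setminus S_\varepsilon(\beta)$, and take $W\ni n$ satisfying (3.1). Among the $k\in W$ with $\beta_k>0$, choose one with least $\varrho_{k,j}$. By (4.6) and Hölder's inequality,
$$\varrho_{k,j}^r\le\frac{Mh(W)}{\beta(W)},\qquad d(x_{n+1},w_k)^r\le M|W|^{r-1}h(W).$$
Both bounds are at most $M\varepsilon h(W)/\gamma(W)$. Since (4.5) fails,
$$\gamma(W)\le M\varepsilon\tau^{-r}h(W).$$

Take a minimal family of these intervals covering all such $n$. No integer lies in more than two of them. They are contained in $B_{i-1}\cup B_i\cup B_{i+1}$, because $\gamma(W)<1$. Lemma 4.2 therefore yields
$$\gamma(B_i\cap U(j,\tau))\le\gamma(B_i\cap S_\varepsilon(\beta))+M\varepsilon\tau^{-r},$$
with $M$ independent of $i$ and $\varepsilon$. Let $i\to\infty$ and then $\varepsilon\to0$. □

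**Theorem 4.1.** *Under Assumption 3.1 and (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $\Pi_\Omega u$.*

*Proof.* Fix $\delta>0$ and let $Z=\{n:\psi_n>\delta\}$. We claim that $Z\subset\bigcup_{j\le l}U(j,1/l)$ for some $l$.

Otherwise, for every $l$ there is $n_l\in Z$ such that (4.5), with $\tau=1/l$, has a solution $k=k(l,j)$ for each $j\le l$. Pass to a subsequence with $x_{n_l+1}\rightharpoonup\bar x$, and fix $j$. On bounded sets $d$ is uniformly equivalent to the norm distance. Hence $w_k$, $u_k$ and $v_k$ converge weakly to $\bar x$ as $l\to\infty$, and their differences tend to zero in norm.

For $j\ge1$ we also have $v_k-D_jv_k\to0$, so $\bar x\in F(D_j)$. For $j=0$ we have $\chi_k=1$ and $u_k\in C$. In (4.1) the terms other than $\rho_kf(u_k,y)$ cancel in the limit, so $\liminf f(u_k,y)\ge0$ for every $y\in C$. By (A4), $\bar x\in EP(f)$. Thus $\bar x\in\Omega$, while $\langle Ju-Jx^*,\bar x-x^*\rangle\ge\delta$. This contradicts (2.4) and proves the claim.

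By Lemma 4.3, $Z$ is negligible. Put $Y_n=\max\{V_n-2\delta,0\}$. By (4.2), for large $n$,
$$Y_{n+1}\le(1-\gamma_n)Y_n+M\gamma_n\mathbf 1_Z(n).$$
With $b_i=\min B_i$, it follows that
$$Y_{b_{i+1}}\le \exp(-1)\,Y_{b_i}+o(1),\qquad\max_{n\in B_i}Y_n\le Y_{b_i}+o(1).$$
Hence $Y_n\to0$. Since $\delta$ was arbitrary, $V_n\to0$, and therefore $x_n\to x^*$. □

By Lemma 2.1 and Remarks 3.1 and 3.2(i), this contains [12, Theorem 4.1]. We now apply it to variational inequalities.

**Theorem 4.2.** *Let $A:E\to E^*$ be pseudo-monotone on $E$ and sequentially weakly continuous, with*
$$\langle Ax-Ay,z-y\rangle\le c_1\Delta(y,x)+c_2\Delta(z,y)\qquad(x,y,z\in E).$$
*Then $f(x,y)=\langle Ax,y-x\rangle$ satisfies Assumption 2.1. Under the remaining hypotheses of Theorem 4.1, $x_n$ converges strongly to the Bregman projection of $u$ onto $VI(C,A)\cap\bigcap_jF(D_j)$.*

*Proof.* Only (A4) needs proof, and the argument is standard. Let $y_k,y$ be as in (A4). If $Ay=0$, then $y$ is a solution. Otherwise choose $h$ with $\langle Ay,h\rangle=1$. For $z\in C$ and $t>0$, eventually $\langle Ay_k,z+th-y_k\rangle>0$. Pseudo-monotonicity and $k\to\infty$ give $\langle A(z+th),z+th-y\rangle\ge0$. Letting $t\downarrow0$, we get $\langle Az,z-y\rangle\ge0$. Finally, replace $z$ by $y+t(z-y)$, divide by $t$, and let $t\downarrow0$. □

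## 5. EXAMPLES AND SHARPNESS

In the examples below, $f=0$, $C=E$ and $\chi_n\equiv1$, so that $v_n=w_n$. Throughout this section $r=2$.

**Lemma 5.1.** *Assume (C1). For every $\{\beta_n\}\subset[0,1]$ and $\varepsilon\in(0,1)$, there is $\{a_n\}\subset[0,1]$ such that $a_n\ge1/2$ for all large $n\in S_\varepsilon(\beta)$ and*
$$\sup_i\sum_{n\in B_i}\big((a_{n+1}-a_n)^2+\beta_na_n^2\big)<\infty.\tag{5.1}$$

*Proof.* Split a tail of $\mathbb N$ into consecutive intervals $Q_k$, each as long as possible subject to $\gamma(Q_k)|Q_k|\le\varepsilon/4$. Maximality gives
$$1/|Q_k|\le8\gamma(Q_k\cup Q_{k+1})/\varepsilon.$$
Let $c_k$ be the half-integer between $Q_k$ and $Q_{k+1}$, and let $l_k=\min\{|Q_k|,|Q_{k+1}|\}$. For $k\ge2$, consider the following two functions of $n$:
$$\Big(1-\frac{|n-c_k|}{l_k}\Big)_+,\qquad\Big(\min\Big\{1,\frac{n-c_{k-1}}{l_{k-1}},\frac{c_k-n}{l_k}\Big\}\Big)_+ .$$
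At every large $n$, one of these functions, for some $k$, is at least $1/2$. The support of each is an interval $W\subset Q_k\cup Q_{k+1}$ with $\gamma(W)|W|\le\varepsilon$.

Keep the functions whose support meets $S_\varepsilon(\beta)$, and let $a$ be their pointwise maximum, or zero if there are none. For a kept function, $\beta(W)<\gamma(W)/\varepsilon$. Its total variation is at most $2$, so its squared increments sum to at most $2/l_{k-1}+2/l_k$. Its contribution to (5.1) is thus at most $M\gamma(Q_{k-1}\cup\dots\cup Q_{k+2})/\varepsilon$. The squared increments of a maximum are bounded by the sum of the individual squared increments. Since $\gamma(B_i)<2$ and $\gamma(Q_k)<1$, summing over the $k$ relevant to $B_i$ gives (5.1). □

**Theorem 5.1.** *Let $E=L^s[0,1]$, $1<s<\infty$, $s\ne2$, and $p=\max\{2,s\}$. Assume (C1), (C3), $\chi_n\equiv1$ and $\inf_n\eta_{n,1}>0$. The following are equivalent.*

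*(i) Every sequence $\{\eta_{n,j}\}$, $j\in\mathcal J$, is $2$-adequate.*

*(ii) For all data satisfying Assumption 3.1, all $x_1,u$, and all $\{e_n\}$ satisfying (C2), $x_n\to\Pi_\Omega u$ strongly.*

*If some $\{\eta_{n,j}\}$ is persistently inadequate, then (ii) already fails with $e_n\equiv0$.*

*Proof.* Theorem 4.1 gives (i)⇒(ii). Suppose that $\beta_n=\eta_{n,j}$ is not $2$-adequate; then $j\ne1$. Put $\eta_n=\eta_{n,1}$, take the constant function $u=1$, and let $D_i=I$ for $i\ne1,j$. Define
$$\alpha_1=1,\qquad\alpha_{n+1}=\gamma_n+(1-\gamma_n)(1-\beta_n)\alpha_n\in(0,1].$$
If $\alpha_n\not\to0$, take $D_1=I$, $D_j=0$, $x_1=1$ and $e_n=0$. Then $\Omega=\{0\}$ and $Jx_n=\alpha_n$, so (ii) fails.

Assume from now on that $A_i:=\sup\{\alpha_n:n\ge\min B_i\}\to0$. Since $\beta_n\alpha_n\le\gamma_n+\alpha_n-\alpha_{n+1}$,
$$\sum_{n\in B_i}\beta_n\alpha_n^2\le3A_i.\tag{5.2}$$
Take $\{a_n\}$ from Lemma 5.1 for a value of $\varepsilon$ that witnesses the inadequacy. By (5.1) and the Cauchy–Schwarz inequality, $\sum_{B_i}\gamma_n|a_{n+1}-a_n|\to0$. Hence
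$$\limsup_i\sum_{n\in B_i}\gamma_na_{n+1}>0,\tag{5.3}$$
and in the persistent case the lower limit is positive.

*Step 1: a three-dimensional norm.* Let $s'$ be conjugate to $s$, let $G$ be a standard Gaussian variable, and let $\mathbb E$ denote the integral over $[0,1]$. Since $s'\ne2$, there is an even $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ with
$$\mathbb E\phi(G)=0,\qquad\mathbb E\big(|G|^{s'-2}\phi(G)\big)>0.$$
Define $\Psi(\alpha,R,T)=\|\alpha+RG+T\phi(G)\|_{s'}$.

This norm is $C^2$ near $(0,1,0)$. Indeed, $\mathbb E|\alpha+RG|^{s'}$ is smooth for $R>0$, and the rest of $\Psi^{s'}$ is an integral over the support of $\phi$, where the arguments do not vanish. Symmetry gives $\Psi(\alpha,R,T)=\Psi(-\alpha,R,-T)$. Consequently $\Psi(0,R,0)\le\Psi(\alpha,R,T)$, and $\Psi_\alpha=\Psi_T=0$ at $(0,1,0)$. At that point $\Psi_R>0$ and
$$\Psi_{\alpha T}=(s'-1)\Psi^{1-s'}\,\mathbb E\big(|G|^{s'-2}\phi(G)\big)>0 .$$
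By homogeneity, there are $\epsilon_0,c,M>0$ such that, on the cone $|\alpha|,|T|\le\epsilon_0R$ and for $|t|\le\epsilon_0$,
$$|\nabla^2\Psi|\le\frac MR,\qquad|\Psi_\alpha|+|\Psi_T|\le M\frac{|\alpha|+|T|}R,\qquad\Psi_R+t\Psi_T\ge\max\{c,2|\Psi_T|\},\tag{5.4}$$
$$\Psi_\alpha\ge cT/R\quad\text{if }\alpha,T\ge0.\tag{5.5}$$
For (5.5) we also used that $\Psi_\alpha$ is nondecreasing in $\alpha$.

Let $g_1,g_2,\dots$ be independent standard Gaussian variables on $[0,1]$. Put
$$G(i+\tau)=g_i\cos(\pi\tau/2)+g_{i+1}\sin(\pi\tau/2),\qquad 0\le\tau\le1.$$
Let $n_0$ be the first index of a late block, and put $G_n=G(1+\sum_{n_0\le k<n}\gamma_k)$. Each $G_n$ is standard Gaussian, and $\|G_{n+1}-G_n\|_{s'}\le M\gamma_n$.

Reset $a_n=0$ for $n\le n_0$; this increases the bound in (5.1) by at most $1$. For a small $\epsilon>0$, put $H_n=G_n+\epsilon a_n\phi(G_n)$, a strictly increasing function of $G_n$. We construct an orbit with
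$$Jw_n=\alpha_n+R_nH_n,\qquad e_n=\sigma_n\gamma_nH_n,\qquad JD_jw_n=R_nG_n,\qquad JD_1w_n=\xi_n,$$
where $R_n>0$, $0\le\sigma_n\to0$, and
$$\mathbb E\xi_n=\alpha_n,\qquad\|\xi_n\|\le\|Jw_n\|,\qquad\xi_n\ne Jw_n.\tag{5.6}$$
Take $\sigma_n=0$ for $n\le n_0$, and $\xi_n=\alpha_n+R_nG_n/2$ for $n<n_0$. For these $n$, (5.6) holds because $\Psi(\alpha,\cdot,0)$ is even and convex. Also $R_{n+1}=(1-\gamma_n)(1-\eta_n/2)R_n$, so the choice of $x_1$ makes $R_{n_0}$ as large as we wish.

*Step 2: one iteration.* Let $n\ge n_0$ and suppose that $b:=\alpha_n/R_n\le\epsilon_0/4$. Put
$$t=\epsilon a_n,\qquad t'=\epsilon a_{n+1},\qquad\vartheta=t'-t+\beta_nt,\qquad y=-\frac{\vartheta\Psi_T}{\Psi_R+t'\Psi_T}-M_1(\vartheta^2+\gamma_n),$$
where $\Psi$ and its derivatives are evaluated at $(b,1,t)$. The constant $M_1$ is fixed below. Once it is fixed, $y^2\le\vartheta^2+\gamma_n$ for small $\epsilon$ and large $n_0$, and the points used in the next two estimates lie in the cone. Define
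$$\xi_n=Jw_n+\frac{R_n}{\eta_n}\big((1+y)H_{n+1}-H_n+\beta_nt\,\phi(G_n)\big).$$
Its mean is $\alpha_n$. Replacing $G_{n+1}$ by $G_n$ changes $\xi_n/R_n$ by at most $M\gamma_n$ and gives the coordinates $(b,1,t)+(0,y,yt'+\vartheta)/\eta_n$. Taylor's formula and (5.4) yield
$$\frac{\|\xi_n\|}{R_n}\le\Psi+\frac{y(\Psi_R+t'\Psi_T)+\vartheta\Psi_T}{\eta_n}+M(\vartheta^2+\gamma_n)\le\Psi-(cM_1-M)(\vartheta^2+\gamma_n).$$
Here $M$ does not depend on $M_1$, $\epsilon$ or $n_0$. Fixing $M_1>M/c$ gives (5.6).

Step 4 of the algorithm now gives $Jz_n=(1-\beta_n)\alpha_n+(1+y)R_nH_{n+1}$. Thus $Jw_{n+1}$ has the required form, with
$$R_{n+1}=(1-\gamma_n)(1+y)R_n+\sigma_{n+1}\gamma_{n+1}.$$
The gradient inequality at $(b,1,t)$ and (5.4) give
$$\frac{\|Jz_n\|}{R_n}\ge\Psi-\beta_n(b\Psi_\alpha+t\Psi_T)+y(\Psi_R+t'\Psi_T)+\vartheta\Psi_T\ge\Psi-M(\beta_nb^2+\beta_nt^2+\vartheta^2+\gamma_n).$$
The gradient inequality at the coordinates of $Jz_n$, with (5.4) and (5.5), gives
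$$\|Jw_{n+1}\|\ge(1-\gamma_n)\|Jz_n\|+P_n,\qquad P_n:=c(\epsilon\gamma_na_{n+1}+\sigma_{n+1}\gamma_{n+1}).$$
Put $m_n=\|Jw_n\|$, which is comparable to $R_n$. We obtain
$$m_{n+1}\ge(1-\kappa_n)m_n+P_n-M\beta_n\alpha_n^2/m_n,\tag{5.7}$$
where $\kappa_n=M\gamma_n+M\epsilon^2\big((a_{n+1}-a_n)^2+\beta_na_n^2\big)$. Fix $\epsilon$ so small that $\kappa_n\le1/2$ for large $n$. By (5.1), there is $\nu\in(0,1)$, independent of $n_0$, with $\prod_{n\in B_i}(1-\kappa_n)\ge\nu$ for large $i$.

*Step 3: induction over the blocks.* We choose nonincreasing numbers $\lambda_i>0$ with $A_i/\lambda_i^2\to0$ and $P(B_i)\ge\lambda_i$ for large $i$. In the persistent case, take $\sigma_n=0$ and $\lambda_i$ constant. Otherwise, take $\sigma_{n+1}=A_i^{1/4}$ for $n\in B_i$, $n\ge n_0$, and $\lambda_i=cA_i^{1/4}/2$.

Suppose that $m_n\ge\nu\lambda_i/2$ at the start of $B_i$. As long as $m_n\ge\nu^2\lambda_i/4$, we have $\alpha_n/m_n=o(1)$, so Step 2 applies. By (5.2), the last terms of (5.7) then sum to at most $12MA_i/(\nu^2\lambda_i)=o(\lambda_i)$. If $n_0$ is large, induction therefore gives $m_n\ge\nu^2\lambda_i/4$ throughout $B_i$. At the start of $B_{i+1}$ it gives
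$$m_n\ge\nu P(B_i)-o(\lambda_i)\ge\nu P(B_i)/2\ge\nu\lambda_{i+1}/2.$$
With $R_{n_0}$ large, the construction thus continues forever. By (5.3), $\limsup m_n>0$. Since $e_n\to0$, it follows that $x_n\not\to0$.

*Step 4: the mappings.* The $w_n$ are nonconstant and pairwise distinct. Indeed, $R_n$ strictly decreases for $n\le n_0$, and any two distinct $G_n$ have a joint density. Let $K$ be the line of constant functions. Off $\{w_n\}$, put $D_1=\Pi_K$ and $D_j=0$. Then $F(D_1)=K$, $F(D_j)=\{0\}$ and $\Omega=\{0\}$. Both mappings are Bregman quasi-nonexpansive, by (2.4), (5.6) and $\|R_nG_n\|\le\|Jw_n\|$.

A bounded sequence of mean-zero functions of $G_{n_k}$, with $n_k\to\infty$, is weakly null. This follows from martingale convergence, since $G_n$ is eventually independent of $g_1,\dots,g_l$ for every $l$. Hence the weak cluster points of $\{w_n\}$ lie in $K$. Also, $D_jw_n$ is an odd function of $G_n$, so its only possible weak cluster point is $0$.

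No $w_n$ is fixed by $D_1$ or $D_j$. A sequence with vanishing residual therefore has a subsequence that either avoids $\{w_n\}$ or equals $\{w_{n_k}\}$ with $n_k\to\infty$. In either case its weak limit is a fixed point. Both mappings are thus demiclosed, and (ii) fails. □

By Remark 3.2(iii), for $\gamma_n=(n+1)^{-a}$ the gaps $o(\gamma_n^{-1/2})$ cannot be replaced in these spaces by $c\gamma_n^{-1/2}$, however small $c>0$ is. In Hilbert space the function $\phi$ does not exist, and we need a different construction.

**Lemma 5.2.** *There are points $a_0=0,a_1,a_2,\dots$ in $\ell^2$ with $\|a_1\|=1$, $\|a_k\|\le3$, $\langle a_k,a_1\rangle\ge0$ and $a_k\rightharpoonup0$, and a colouring of the edges $[a_k,a_{k+1}]$ with $17$ colours, such that*
$$\langle a_{k+1}-a_k,z\rangle\ge0\quad\text{for every $z$ on an edge of the same colour as $[a_k,a_{k+1}]$.}\tag{5.8}$$

*Proof.* We first build one stage. Let $g(t)$, $0\le t\le T=\pi/4$, be the unit-speed great-circle arc from a unit vector $e$ to a unit vector $e'$. Fix $N\ge2$. Choose $\delta_i=T/(Nm_i)$, $1\le i\le N$, with integers $m_i\ge3$ and $\delta_{i+1}\le\delta_i/(16N^4)$.

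Define a Hermitian matrix by $\Gamma_{ii}=\delta_i/N$ and $\Gamma_{il}=-2\mathrm i\,\delta_i$ for $l<i$. After scaling its diagonal to $1$, its other entries have modulus at most $1/(2N)$. It is therefore positive definite, and $\Gamma_{il}=(Y_i,Y_l)$ for some $Y_i\in\mathbb C^N$ with $\|Y_i\|\le1/N$. Here the Hermitian product is linear in its first argument. We regard $\mathbb C^N$ as a real Hilbert space orthogonal to $e$ and $e'$.

Let $\zeta=\exp(2\pi\mathrm i/3)$. The $i$th piece of the stage has the vertices
$$g\big((i-1)T/N+k\delta_i\big)+\zeta^kY_i,\qquad0\le k\le m_i,$$
and its edge from $k$ to $k+1$ has colour $k\bmod3$.

Pair such an edge with an endpoint of an edge of the same colour in piece $l$. The component in $\mathbb C^N$ contributes $\operatorname{Re}\big[(\pm\frac32+\frac{\sqrt3}2\mathrm i)\Gamma_{il}\big]$. The planar component contributes $\int_t^{t+\delta_i}\sin(t'-\tau)\,d\tau$, where $t$ and $t'$ are the arc parameters of the edge and the endpoint. These contributions have the following lower bounds.

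| | component in $\mathbb C^N$ | planar component |
|---|---|---|
| $l<i$ | $\sqrt3\,\delta_i$ | $-\delta_i$ |
| $l=i$ | $-3\delta_i/(2N)$ | $-\delta_i/N$ |
| $l>i$ | $-\sqrt3\,\delta_l$ | $0$ |

In every case the inner product is at least $-3\delta_i/N$.

Join $e$, the $N$ pieces and $e'$, in this order, by $N+1$ edges of a fourth colour. These edges move only in $\mathbb C^N$, so their inner products with all vertices are at least $-2/N^2$. Number all edges consecutively. The $k$th edge then satisfies (5.8) up to a defect $s_k\ge0$, and $\sum s_k\le7/N$.

Add $2\sum_{h<k}s_h\,e'$ to the $k$th vertex. Every old edge has nonnegative inner product with $e'$, and every vertex has inner product at least $\cos(\pi/4)>1/2$ with $e'$. The addition therefore removes all defects. We obtain a four-coloured path satisfying (5.8), from $e$ to $(1+\sigma)e'$ with $0\le\sigma\le14/N$. It stays within $15/N$ of the arc.

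Now let $f_1,f_2,\dots$ be orthonormal, and concatenate stages along the directions
$$f_1,\quad(f_1+f_2)/\sqrt2,\quad f_2,\quad(f_2+f_3)/\sqrt2,\quad\dots$$
Rescale each stage to start at the preceding endpoint. Give stage $l$ its own orthogonal copy of $\mathbb C^N$, with $15/N\le2^{-l-1}$. The vertices have norm at most $3$, have nonnegative $f_1$-coordinate, and tend weakly to zero. Distinct stages whose numbers agree modulo $4$ are orthogonal, so $16$ colours suffice. Finally, prepend $[0,f_1]$ with a new colour. □

**Theorem 5.2.** *Let $E=\ell^2$, $p=2$, $\gamma_n=(n+1)^{-a}$ with $0<a\le1$, and $L_n\sqrt{\gamma_n}\to\infty$. There are demiclosed quasi-nonexpansive mappings $D_1,\dots,D_{18}$ with $\Omega=\{0\}$, points $x_1,u$, and weights satisfying (C3) with the following properties. For all large $n$, every $D_j$ receives weight $1/2$ at some time in $[n,n+L_n]$. Nevertheless, with $e_n\equiv0$, the sequence $\{x_n\}$ does not converge weakly.*

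*Proof.* Write $E=E_1\oplus E_2$, place the path of Lemma 5.2 in $E_1$, and put $u=200a_1$. With $\{f_n'\}$ orthonormal in $E_2$, define
$$b_1=f_1',\qquad b_{n+1}=\sqrt{1-\gamma_n}\,b_n+\sqrt{\gamma_n}\,f'_{n+1}.$$
These unit vectors are linearly independent and weakly null. Take $\eta_{n,0}=1$ before a large time $n_0$, and choose $x_1$ so that $x_{n_0}=5b_{n_0}$. From then on we write $x_n=y_n+R_nb_n$ with $y_n\in E_1$, and we use $\eta_{n,0}=\eta_{n,j(n)}=1/2$ for an index $j(n)$.

*The schedule.* Put
$$\Lambda_n=\min\Big\{\gamma_n^{-1/4},\ \inf_{k\ge n/2}L_k\sqrt{\gamma_k}\Big\}\to\infty.$$
Time is divided into consecutive passes. For a pass beginning at time $n$, let $K=\lfloor\Lambda_n^{1/3}\rfloor$ and $Q=\lceil K\gamma_n^{-1/2}\rceil$. The pass prescribes indices $j(k)$ and increments $g_k\in E_1$, in this order:

- $KQ$ increments equal to $a_1/(KQ)$, with $j(k)$ the colour of $[0,a_1]$;
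- for each $l=1,\dots,K-1$, $Q$ increments equal to $(a_{l+1}-a_l)/Q$, with $j(k)$ the colour of that edge;
- $Q$ increments equal to $-\bar y/Q$, with $j(k)=18$, where $\bar y$ is the value of $y_k$ when this last part begins.

The length of the pass is $2KQ=O(\Lambda_n^{2/3}\gamma_n^{-1/2})=o(n)$, so $\gamma_k/\gamma_n\to1$ on it. Its $\gamma$-mass $\Theta$ satisfies $\Theta\sim2K^2\sqrt{\gamma_n}\to0$. Every late pass uses all $18$ indices. Two consecutive passes have total length $o(L_k)$ for $k$ in the first of them. This proves the assertion about the gaps.

*The orbit.* Put $z_k=y_k+g_k+R'_kb_{k+1}$, where $R'_k$ is the larger root of
$$\langle z_k-x_k,z_k\rangle=(R_k')^2-\sqrt{1-\gamma_k}\,R_kR'_k+\langle g_k,y_k+g_k\rangle=0,\tag{5.9}$$
and put $x_{k+1}=\gamma_ku+(1-\gamma_k)z_k$.

We have $y_{k+1}=y_k+g_k+O(\gamma_k)$, and the last part of each pass cancels the accumulated deviation up to $O(\Theta)$. Thus $y_k$ follows the closed polygon $0,a_1,\dots,a_K,0$ with error $o(1)$. In particular $\|y_k\|\le4$, and over one pass $\sum\|g_k\|^2=O(K/Q)=o(\Theta)$.

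While $R_k\ge1$, the root exists, is positive, and equals $\sqrt{1-\gamma_k}R_k+O(\|g_k\|)$. By (5.9),
$$\|z_k\|^2=\|x_k\|^2-\|z_k-x_k\|^2\ge(1-\gamma_k)\|x_k\|^2-M\|g_k\|^2 .$$
Consequently,
$$\|x_{k+1}\|^2\ge(1-3\gamma_k)\|x_k\|^2-M\|g_k\|^2+400\gamma_k(1-\gamma_k)\langle a_1,y_k+g_k\rangle .$$
The last inner product is at least $-o(1)$, and it averages $1/2+o(1)$ over the first half of the pass.

Suppose that $\|x_k\|^2\ge20$ at the start of a pass. Then $\|x_k\|^2\ge20-o(1)$ during the pass, so $R_k\ge1$ throughout. At its end,
$$\|x_k\|^2\ge20(1-3\Theta)+(100-o(1))\Theta\ge20 .$$
For large $n_0$ the orbit is therefore defined for all times. It is bounded, since $\|z_k\|\le\|x_k\|$. Both $0$ and $a_1$ are weak cluster points.

*The mappings.* For $j\le17$, let $F_j$ be the closed convex cone generated by the edges of colour $j$, and let $F_{18}=\{0\}$. The points $x_k$, $k\ge n_0$, are distinct and lie outside $E_1$, and $z_k\ne x_k$. Define $D_jx_k=2z_k-x_k$ when $j(k)=j$, and let $D_j$ be the metric projection onto $F_j$ elsewhere. Then $F(D_j)=F_j$, and Algorithm 3.1 generates our orbit.

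By (5.9) and (5.8), for $z\in F_{j(k)}$,
$$\|2z_k-x_k-z\|^2-\|x_k-z\|^2=-4\langle g_k,z\rangle\le0 .$$
So each $D_j$ is quasi-nonexpansive. Every weak cluster point of $\{x_k:j(k)=j\}$ lies in $F_j$. For $j\le17$ this holds because $b_k\rightharpoonup0$ and $\operatorname{dist}(y_k,F_j)\to0$. For $j=18$ it holds because $b_k\rightharpoonup0$ and $a_K\rightharpoonup0$. Demiclosedness follows as in Step 4 of the proof of Theorem 5.1. □

## 6. CONCLUSION

The convergence theorem of [12] remains true when (1.1) is replaced by adequacy, which permits countably many mappings and increasingly rare use of each operator. Under the hypotheses of Theorem 5.1, adequacy is exact in $L^s[0,1]$, $s\ne2$. For $\gamma_n=(n+1)^{-a}$, the gap exponent $1/2$ is optimal there and in $\ell^2$.

Our counterexamples use discontinuous mappings, as the hypotheses of [12] allow. We do not claim optimality for nonexpansive mappings, in finite dimensions, or for the exponent $1/p$ when $p>2$. The case of gaps of exact order $\gamma_n^{-1/2}$ in Hilbert space is not settled here.
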